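# An exact parameter criterion for inertial Krasnosel'skiĭ–Mann methods with nonnegative, exponentially fading memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Krasnosel'skiĭ–Mann methods in real Hilbert spaces whose step is a nonnegative linear combination of past residuals and whose memory fades exponentially. We give three conditions on the coefficients that are necessary and sufficient for weak convergence, with vanishing momentum, on all asymptotically demiclosed countable families of quasi-nonexpansive mappings with a common fixed point. The conditions are already necessary for families of linear nonexpansive mappings applied one at a time; we do not claim that they are necessary for a single nonexpansive mapping. For the one-step inertial method of Izuchukwu, Shehu and Reich, the fading assumption is not needed: the criterion covers all positive relaxations and all nonnegative inertial sequences satisfying their summability assumption. It strictly extends their convergence theorem, once a missing hypothesis is added to that theorem.

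**Keywords** Inertial Krasnosel'skiĭ–Mann method · Multi-step inertia · Countable family · Hilbert space · Weak convergence

## 1 Introduction

Inertial versions of the Krasnosel'skiĭ–Mann iteration have been analyzed under many different conditions on their parameters (see Alvarez and Attouch 2001; Maingé 2008; Boţ et al. 2015; Attouch and Cabot 2020; Maulén et al. 2024; Cortild and Peypouquet 2025). Methods with several inertial terms appear in Combettes and Glaudin (2017) and Dong et al. (2019). Izuchukwu, Shehu and Reich (2023) proved weak convergence of a one-step inertial method for a countable family of nonexpansive mappings.

These results give sufficient conditions. Typically they require a strict inequality between consecutive parameters, monotonicity of the inertia, or convergence of a series involving the iterates. This suggests the following problem.

**Question:** Exactly which coefficient sequences make an inertial Krasnosel'skiĭ–Mann method converge for all countable families of mappings?

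We answer it for asymptotically demiclosed families of quasi-nonexpansive mappings, where convergence is understood to include that the momentum tends to zero.

- For every method with nonnegative coefficients and exponentially fading memory, we give a necessary and sufficient criterion (Theorem 4.11). The coefficients may vary with time, and the number of inertial terms may be unbounded.
- For the method of Izuchukwu et al. (2023), we prove the same criterion assuming only their summability condition (Theorem 4.12). The relaxations may vanish, and the inertia may oscillate, tend to 1, or exceed 1 infinitely often.
- We derive explicit tests for one-step and multi-step inertia (Propositions 4.14 and 4.15) and apply the criterion to proximal and Douglas–Rachford methods.

Section 2 compares these results with earlier work, and Sect. 3 collects the tools. The criterion is proved in Sect. 4. Applications and examples follow in Sects. 5 and 6, and Sect. 7 says what remains open.

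## 2 Relation with existing results

Let $H$ be a real Hilbert space. A mapping $S:H\to H$ with fixed point set $F(S)\ne\emptyset$ is *quasi-nonexpansive* if $\|Sx-p\|\le\|x-p\|$ for all $x\in H$ and $p\in F(S)$. Given mappings $S_k$ and weights $\beta_n^k\ge0$ with $\sum_{k=1}^n\beta_n^k=1$, put
$$T_n:=\sum_{k=1}^n\beta_n^kS_k,\qquad F:=\bigcap_{k\ge1}F(S_k).$$
Izuchukwu et al. (2023) study the method
$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=(1-\alpha_n)w_n+\alpha_nT_nw_n,\qquad n\ge1,\tag{2.1}$$
under the standing assumption
$$t_n:=1+\sum_{l\ge n}\theta_n\cdots\theta_l<\infty\qquad\forall n\ge1.\tag{2.2}$$
Their Theorem 4.9 concerns nonexpansive $S_k$ with $F\neq\emptyset$, and weights with $\lim_n\beta_n^k>0$ and $\sum_n\sum_{k\le n}|\beta_{n+1}^k-\beta_n^k|<\infty$. It asserts weak convergence to a point of $F$ if $\theta_n\in[0,1)$, $\alpha_n\in(0,1)$, $\liminf\alpha_n>0$ and, for some $\epsilon\in(0,1)$ and all large $n$,
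$$(1-\epsilon)\delta_{n-1}\ge\theta_nt_{n+1}\big(1+\theta_n+[\delta_n-\delta_{n-1}]_+\big),\qquad\delta_n:=\frac{1-\alpha_n}{\alpha_n}(1-\theta_n).\tag{2.3}$$
Conditions (2.2) and (2.3) come from Attouch and Cabot (2020).

That statement needs a further hypothesis, such as $\limsup\alpha_n<1$. Indeed, $\theta_n=0$, $\alpha_n=1-4^{-n}$ and $S_k=-I$ satisfy its assumptions, but $x_{n+1}=-(1-2\cdot4^{-n})x_n$ does not converge weakly if $x_1\ne0$. We read their theorem with this hypothesis added.

Maulén et al. (2024) treat asymptotically demiclosed sequences of quasi-nonexpansive mappings. They assume that $\{\theta_n\}$ is nondecreasing, that $\inf\alpha_n>0$, and that
$$\limsup_{n\to\infty}\big[\theta_n(1+\theta_n)+\theta_n\delta_n-\delta_{n-1}\big]<0.\tag{2.4}$$
For constant parameters, (2.3) and (2.4) both reduce to $\alpha<(1-\theta)^2/(1-\theta+2\theta^2)$. Cortild and Peypouquet (2025) add a second inertial parameter and perturbations, and test the tightness of this bound numerically on rotations. Attouch and Peypouquet (2019) and Attouch and Cabot (2020) allow $\theta_n\to1$ and $\alpha_n\to0$ for resolvents.

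We work with a larger class of methods. Put $u_n:=T_nw_n-w_n$ for $n\ge1$, let $w_0,u_0\in H$ be arbitrary, and consider
$$w_{n+1}=w_n+\sum_{j=0}^nh_{nj}u_j,\qquad h_{nj}\ge0,\quad h_{nn}>0,\quad n\ge0.\tag{2.5}$$
For $\theta_n\geq0$ and $\alpha_n>0$, method (2.1) has this form with $w_0=x_0$, $u_0=x_1-x_0$ and $\alpha_0=1$. So does its multi-step version, in which
$$w_n=x_n+\sum_{i=1}^n\theta_{n,i}(x_{n+1-i}-x_{n-i}),\qquad\theta_{n,i}\ge0.\tag{2.6}$$

Compared with Izuchukwu et al. (2023), we obtain the following.

- Condition (2.3) and the bound $\liminf\alpha_n>0$ are replaced by an exact criterion.
- The weights need only satisfy $\liminf_n\beta_n^k>0$, and the $S_k$ need only be quasi-nonexpansive with $I-S_k$ demiclosed at 0.
- One inertial term is replaced by any nonnegative, exponentially fading memory.

Several of our tools are borrowed. The form (2.5) is that of the fixed-step methods of Drori and Teboulle (2014). The sequence $z_n$ below is the analogue of Nesterov's auxiliary sequence. Summing quadratic constraints along an orbit is the method of Lessard et al. (2016), and rotations are the usual test mappings in this subject. Lemma 4.5 uses level sets as in proofs of Cheeger's inequality. The main new ingredient is the fourth-power estimate of Lemma 4.6, which takes the place of the margin $\epsilon$ in (2.3).

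## 3 Preliminaries

**Lemma 3.1** (Opial 1967). *Let $\emptyset\ne C\subset H$. If $\lim\|w_n-p\|$ exists for each $p\in C$ and all weak sequential cluster points of $\{w_n\}$ lie in $C$, then $\{w_n\}$ converges weakly to a point of $C$.*

**Lemma 3.2** (Browder 1968). *If $S:H\to H$ is nonexpansive, then $I-S$ is demiclosed at $0$: $\xi_j\rightharpoonup\xi$ and $\xi_j-S\xi_j\to0$ imply $S\xi=\xi$.*

For the coefficients in (2.5) and $0\le j\le n$, define
$$\lambda_j:=\sum_{i\ge j}h_{ij},\qquad\gamma_{jn}=\gamma_{nj}:=\frac1{\lambda_j}\sum_{i\ge n}h_{ij},\qquad\Lambda_{jn}=\Lambda_{nj}:=\lambda_j+\dots+\lambda_n.$$
We always assume that $\lambda_j<\infty$. Thus $\lambda_j$ is the total step eventually taken along $u_j$, and $\gamma_{jn}$ is the fraction of it still outstanding at time $n$. We have $\gamma_{jj}=1$, and $\gamma_{jn}$ decreases to 0 as $n\ge j$ increases. Summing (2.5) gives
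$$w_n=z_n-\sum_{j<n}\gamma_{jn}\lambda_ju_j,\qquad z_n:=w_0+\sum_{j<n}\lambda_ju_j.\tag{3.1}$$
We call $z_{n+1}-w_n=\sum_{j\le n}\gamma_{jn}\lambda_ju_j$ the *momentum*.

For scalar or $H$-valued sequences, write
$$\|a\|_r:=\Big(\sum_n\lambda_n\|a_n\|^r\Big)^{1/r},\qquad(a,b):=\sum_n\lambda_n\langle a_n,b_n\rangle,$$
with $\|a\|_\infty$ the supremum norm, and put
$$(Ga)_n:=\sum_m\gamma_{mn}\lambda_ma_m,\qquad Q(a):=\|a\|_2^2-(Ga,a).$$
Let $\mathcal C_l$ be the set of finitely supported real sequences that vanish for $n<l$. Note that $Q(|a|)\le Q(a)$.

The method has *exponentially fading memory* if there are $C_0,c_0>0$ with
$$\gamma_{mn}\le C_0e^{-4c_0\Lambda_{mn}}\qquad\forall m,n.\tag{3.2}$$
In that case, put $(Pa)_n:=\sum_me^{-c_0\Lambda_{mn}}\lambda_ma_m$. In the lemmas, the constants in $\lesssim$ and $O(\cdot)$ depend only on $C_0$, $c_0$ and, where it is in force, the number $\eta$ of Assumption 4.2.

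**Lemma 3.3.** *Assume (3.2). Then $\lambda_n\lesssim1$, and every sequence $a\ge0$ has the following properties.*

(a) *$Ga\le C_0Pa$, $\|Pa\|_\infty\lesssim\|a\|_4$, and $\|Pa\|_r\lesssim\|a\|_r$ for $1\le r\le\infty$.*

(b) *Both $(Pa)_m$ and the sum of $\lambda_ja_j$ over all $j$ between $m$ and $n$ inclusive are at most $e^{c_0\Lambda_{mn}}(Pa)_n$.*

(c) *$\sum_{m<l\le n}\gamma_{mn}\lambda_m\lambda_na_ma_n\le C_0(Pa)_{l-1}(Pa)_l$ for each $l\ge1$.*

(d) *If $\sum\lambda_n=\infty$ and $\|a\|_4<\infty$, then $(Pa)_n\to0$.*

*Proof.* Taking $m=n$ in (3.2) bounds $\lambda_n$. Comparison with an integral gives $\sum_me^{-c_0\Lambda_{mn}}\lambda_m\le2/c_0$. Schur's test and Hölder's inequality then give (a), as well as $(Pa)^4\lesssim P(a^4)$. The latter gives (d) by dominated convergence. Part (b) follows from $\Lambda_{jn}\le\Lambda_{jm}+\Lambda_{mn}$ and the definition of $P$. Part (c) follows from $\Lambda_{mn}=\Lambda_{m,l-1}+\Lambda_{ln}$. ∎

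**Lemma 3.4.** *Consider (2.1) with $\theta_n\ge0$, $\alpha_n>0$ and (2.2). Put $\rho_n:=1-1/t_n$. Then*
$$\lambda_n=\alpha_nt_{n+1},\qquad\gamma_{mn}=\rho_{m+1}\cdots\rho_{n+1}\ \ (m<n),\qquad z_{n+1}=x_n+t_{n+1}(x_{n+1}-x_n).\tag{3.3}$$
*Moreover, (3.2) holds if $L_*:=\sup\{\Lambda_{mn}:\gamma_{mn}\ge1/2\}$ is finite.*

*Proof.* We have $t_n=1+\theta_nt_{n+1}$, so $\rho_n=\theta_nt_{n+1}/t_n$. For $m<n$, the coefficient of $u_m$ in $w_n$ is
$$\alpha_m\sum_{k=m}^n\theta_{m+1}\cdots\theta_k=\alpha_m(t_{m+1}-\theta_{m+1}\cdots\theta_{n+1}t_{n+2}).$$
This gives the first two formulas, and the third follows by induction.

By (3.3), $\gamma_{mn}\le\gamma_{mj}\gamma_{j+1,n}$ for $m\le j<n$. If $L_*<\infty$, then $\lambda_j\le L_*$ for all $j$. Split $[m,n]$ into consecutive blocks with $\lambda$-sum in $(L_*,2L_*]$ and a remainder with sum at most $L_*$. Each block contributes a factor smaller than $1/2$. Hence $\gamma_{mn}\le2^{-(\Lambda_{mn}-L_*)/(2L_*)}$. ∎

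## 4 Main results

We state the assumptions on the mappings and on the coefficients separately.

**Assumption 4.1.** The mappings $S_k$ are quasi-nonexpansive, $F\ne\emptyset$, and $\{T_n\}$ is *asymptotically demiclosed*: if $n_j\to\infty$, $\xi_j\rightharpoonup\xi$ and $T_{n_j}\xi_j-\xi_j\to0$, then $\xi\in F$.

**Assumption 4.2.** There are $\eta\in(0,1)$, $C\ge0$ and $n_0\ge1$ such that:

- **(P1)** $\sum_n\lambda_n=\infty$;
- **(P2)** $(Ga,a)\le1-\eta$ for all $a\in\mathcal C_{n_0}$ with $0\le a\le1$ and $\|a\|_1\le1$;
- **(P3)** $Q(a)\ge-C\|a\|_4^2$ for all $a\in\mathcal C_{n_0}$, that is,
$$\sum_{m,n}\gamma_{mn}\lambda_m\lambda_na_ma_n\le\sum_n\lambda_na_n^2+C\Big(\sum_n\lambda_na_n^4\Big)^{1/2}.$$

**Remark 4.3.** (a) Asymptotic demiclosedness is a standard condition (Maingé 2008; Boţ and Meier 2021). For quasi-nonexpansive $S_k$ with $F\ne\emptyset$, it holds whenever each $I-S_k$ is demiclosed at 0 and $\liminf_n\beta_n^k>0$ for each $k$. Indeed, for $p\in F$ we have $\|S_kx-x\|^2\le2\langle x-S_kx,x-p\rangle$, and therefore
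$$\sum_k\beta_n^k\|S_kx-x\|^2\le2\|x-T_nx\|\,\|x-p\|.$$
By Lemma 3.2, the families and weights of Izuchukwu et al. (2023) satisfy Assumption 4.1.

(b) Condition (P2) implies $\limsup\lambda_n<1$, as one sees by taking $a$ supported at one index. Conversely, (P2) holds if for some $\delta\in(0,1)$ and all $n\ge n_0$,
$$\sum_{m\ge n_0,\ \gamma_{mn}>1-\delta}\lambda_m\le1-\delta,$$
because then $(Ga)_n\le(1-\delta)+\delta(1-\delta)$ for the sequences $a$ in (P2). In particular, if $\sup_{m\ne n}\gamma_{mn}<1$, then (P2) just says $\limsup\lambda_n<1$.

**Algorithm 4.4.** *Choose coefficients $h_{nj}$ as in (2.5) and $w_0,u_0\in H$. For $n\ge0$, set*
$$w_{n+1}=w_n+\sum_{j=0}^nh_{nj}u_j,\qquad u_{n+1}=\sum_{k=1}^{n+1}\beta_{n+1}^kS_kw_{n+1}-w_{n+1}.$$

The first three lemmas lead to sufficiency. We start with an inequality for scalar sequences.

**Lemma 4.5.** *Assume (P2). Let $0\le b\in\mathcal C_{n_0}$ and put*
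$$\nu_n:=\lambda_nb_n,\quad B:=Gb,\quad\bar b:=\max\{b,B\},\quad\mu_n:=\sum_j\operatorname{sgn}(n-j)(1-\gamma_{jn})\nu_j.$$
*Then*
$$\|b\|_4^4\lesssim\sum_n\nu_n\bar b_n^2[b_n-B_n]_++\sum_{m,n}\gamma_{mn}\nu_m\nu_n\bar b_n|\mu_m-\mu_n|.\tag{4.1}$$

*Proof.* Let $r>0$, and let $J$ be a nonempty subset of the support of $b$ on which $\mu$ varies by at most $r$. Put
$$L:=\sum_{n\in J}\nu_n,\qquad c_n:=[b_n-B_n]_++\sum_{j\notin J}\gamma_{jn}\nu_j,\qquad\bar c:=\frac1L\sum_{n\in J}\nu_nc_n.$$
For $n\in J$ we have $b_n\le L+c_n$ and $c_n\le\bar b_n$. With $\epsilon:=\eta/6$, we claim that
$$L\le\epsilon^{-2}(r+\bar c).\tag{4.2}$$

Suppose instead that $r+\bar c<\epsilon^2L$. The function $\phi_n:=\sum_{j\in J}\operatorname{sgn}(n-j)\nu_j$ is increasing on $J$, with $|\phi_n|\le L$ and $\sum_{n\in J}\nu_n\phi_n=0$. Hence
$$\sum_{n\in J}\nu_n\phi_n\mu_n\le L^2r,\qquad\sum_{n\in J}\operatorname{sgn}(n-j)\nu_n\phi_n\ge0\quad(j\notin J).$$
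Insert the definition of $\mu_n$ in the first inequality, and use the second for the terms with $j\notin J$. This gives
$$\sum_{j,n\in J,\ j<n}\nu_j\nu_n(1-\gamma_{jn})(\phi_n-\phi_j)\le L^2(r+\bar c)\le\epsilon^2L^3.$$
For $j<n$ in $J$, the difference $\phi_n-\phi_j$ is at least the $\nu$-mass of $J\cap[j,n]$. So for fixed $n$, the indices $j<n$ in $J$ with $\phi_n-\phi_j\le\epsilon L$ have mass at most $\epsilon L$. Treating these pairs separately from the others, we get
$$\sum_{j,n\in J}\nu_j\nu_n(1-\gamma_{jn})\le4\epsilon L^2.$$
Thus $\tilde a:=b1_J/L$ satisfies $\|\tilde a\|_1=1$ and $(G\tilde a,\tilde a)\ge1-4\epsilon$. For $a:=\min\{\tilde a,1\}$, the bound $[b_n-L]_+\le b_nc_n/L$ gives $\|\tilde a-a\|_1\le\bar c/L\le\epsilon^2$. Therefore $(Ga,a)\ge1-4\epsilon-2\epsilon^2>1-\eta$. This contradicts (P2) and proves (4.2).

Put $K:=\epsilon^{-2}$. By (4.2), $b_n\le K(3r+[\bar c-r]_++[c_n-r]_+)$ on $J$. Jensen's inequality yields
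$$\sum_{n\in J}\nu_n[b_n-3Kr]_+\le2K\sum_{n\in J}\nu_n[c_n-r]_+\le2K\sum_{n\in J,\ \bar b_n>r}\nu_nc_n.$$
Partition the support of $b$ according to the interval $[s+kr,s+(k+1)r)$, $k\in\mathbb Z$, that contains $\mu_n$. Sum over the parts and average over $s\in[0,r)$. Two indices $m,n$ are separated for a proportion at most $|\mu_m-\mu_n|/r$ of the shifts. Hence
$$\sum_n\nu_n[b_n-3Kr]_+\le2K\sum_{n:\,\bar b_n>r}\nu_n\Big([b_n-B_n]_++\frac1r\sum_m\gamma_{mn}\nu_m|\mu_m-\mu_n|\Big).$$
Multiply by $r$ and integrate over $r>0$. The left side becomes $\|b\|_4^4/(54K^2)$, and (4.1) follows. ∎

In the next two lemmas we fix $p\in F$ and translate so that $p=0$. Then
$$\sigma_n:=\|w_n\|^2-\|w_n+u_n\|^2\ge0\qquad(n\ge1).$$

**Lemma 4.6.** *Assume (3.2), (P2) and Assumption 4.1. Let $n_0\le l\le N$, and suppose that $\|w_n\|\le R$ on $[l,N]$. Put $f_n:=\sum_{j<l}\gamma_{jn}\lambda_ju_j$ for $n\geq l$. Let $u$, $\sigma$ and $b_n:=\|u_n\|$ denote the sequences restricted to $[l,N]$, and let $g:=(b-Gb)1_{[l,N]}$. Then*
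$$\|z_{N+1}\|^2+\|\sigma\|_1+Q(u)=\|z_l\|^2+2(f,u).\tag{4.3}$$
*Moreover, $\Delta:=Q(u)-Q(b)\ge0$ and*
$$\|u\|_4^4\lesssim R^2D,\qquad D:=\|\sigma\|_1+\Delta+\|g\|_2^2+\|f\|_2^2.\tag{4.4}$$

*Proof.* Since $2\langle w_n,u_n\rangle=-\sigma_n-b_n^2$, we have
$$\|z_{n+1}\|^2-\|z_n\|^2=-\lambda_n\sigma_n-\lambda_n(1-\lambda_n)b_n^2+2\lambda_n\langle z_n-w_n,u_n\rangle.$$
Summing and using (3.1) gives (4.3).

For (4.4) we use the notation of Lemma 4.5, with all indices in $[l,N]$. We may assume $H\neq\{0\}$. Write $u_n=b_ne_n$ with $\|e_n\|=1$, and put
$$\Delta_n:=\sum_j\gamma_{jn}\nu_j(1-\langle e_j,e_n\rangle),\qquad s_n:=|\langle2w_n+u_n,e_n\rangle|.$$
Then $b_n,B_n,\Delta_n,s_n\lesssim R$ and $\|\bar b\|_4\lesssim\|b\|_4$. Also
$$b_ns_n=\sigma_n,\qquad\Delta=\sum_n\nu_n\Delta_n=\frac12\sum_{m,n}\gamma_{mn}\nu_m\nu_n\|e_m-e_n\|^2.\tag{4.5}$$
The first sum in (4.1) is $\lesssim R\|b\|_4^2\|g\|_2$. We split the second sum at a level $\delta\in(0,1)$.

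*Pairs with $\gamma_{mn}<\delta$.* The difference $|\mu_m-\mu_n|$ is at most $B_m+B_n$ plus twice the $\nu$-mass between $m$ and $n$. By Lemma 3.3, it is $\lesssim e^{c_0\Lambda_{mn}}(Pb)_n$. For these pairs we also have $\gamma_{mn}\lesssim\sqrt\delta\,e^{-2c_0\Lambda_{mn}}$. Their contribution is therefore
$$\lesssim\sqrt\delta\sum_n\nu_n\bar b_n(Pb)_n^2\lesssim\sqrt\delta\,\|b\|_4^4.$$
Fix $\delta$, depending only on $C_0,c_0,\eta$, so small that this term is absorbed by the left side of (4.1).

*Pairs with $\gamma_{mn}\ge\delta$.* Let $m<n$. Put $\kappa_j:=\gamma_{jm}-\gamma_{jn}$ for $j\le m$, $\kappa_j:=1-\gamma_{jn}$ for $m<j<n$, and $\kappa_j:=0$ for $j\ge n$. Then $0\le\delta\kappa_j\le\gamma_{jm}$; for $m<j<n$ this uses $\gamma_{mj}\ge\gamma_{mn}\geq\delta$. By (3.1) and the identity $\mu_n=2\sum_{j<n}(1-\gamma_{jn})\nu_j+B_n-\|b\|_1$,
$$w_n-w_m=\sum_j\kappa_j\nu_je_j-f_n+f_m,\qquad\mu_n-\mu_m=2\sum_j\kappa_j\nu_j+B_n-B_m.$$
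The first formula shows that
$$\Big|\sum_j\kappa_j\nu_j-\langle w_n-w_m,e_m\rangle\Big|\le\frac{\Delta_m}\delta+\|f_m\|+\|f_n\|.$$
By the definition of $s_n$,
$$|2\langle w_n-w_m,e_m\rangle+b_n-b_m|\le s_m+s_n+2R\|e_m-e_n\|.$$
Consequently,
$$|\mu_n-\mu_m|\le E_m+E_n+2R\|e_m-e_n\|,\qquad E_n:=s_n+|g_n|+2\|f_n\|+2\Delta_n/\delta.$$
By (4.5), $\sum_n\nu_nE_n^2\lesssim RD$, and hence
$$\sum_{\gamma_{mn}\ge\delta}\gamma_{mn}\nu_m\nu_n(\mu_m-\mu_n)^2\lesssim R^2D.$$
Since $\sum_{m,n}\gamma_{mn}\nu_m\nu_n\bar b_n^2\lesssim\|b\|_4^4$, the Cauchy–Schwarz inequality bounds the contribution of these pairs by a constant times $R\sqrt D\,\|b\|_4^2$.

Altogether $\|b\|_4^4\lesssim R\sqrt D\,\|b\|_4^2$, which is (4.4). ∎

**Lemma 4.7.** *Assume (3.2) and Assumptions 4.1 and 4.2. Then:*

(a) *$\{w_n\}$ is bounded and $\sum_n\lambda_n\|u_n\|^4<\infty$;*

(b) *$\sum_{j\le n}\gamma_{jn}\lambda_j\|u_j\|\to0$, and so $z_n-w_n$, $z_{n+1}-w_n$ and $\lambda_nu_n$ tend to $0$;*

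(c) *$\lim\|w_n-p\|$ exists for each $p\in F$.*

*Proof.* (a) We first show that for every $\epsilon>0$ there is $l\ge n_0$ with
$$Q(a)\ge-\epsilon\|a\|_4^2\qquad\forall a\in\mathcal C_l.\tag{4.6}$$
Otherwise there are infinitely many disjointly supported $a^j\ge0$ in $\mathcal C_{n_0}$ with $\|a^j\|_4=1$ and $Q(a^j)<-\epsilon$. As $\gamma\ge0$, the sum $a$ of $k$ of them has $Q(a)\le-k\epsilon$ and $\|a\|_4^2=\sqrt k$. For large $k$ this contradicts (P3).

Take $\epsilon\in(0,1)$, to be fixed below, and such an $l$. In the setting of Lemma 4.6, put $X:=\|u\|_4^2$. Let $M\lesssim1$ bound the norm of $G$ for $r=2,4$, and let $\tau:=1/(1+M)$. Then $\|b-\tau g\|_4\le2\|b\|_4$, so
$$-4\epsilon X\le Q(b-\tau g)=Q(b)-2\tau\|g\|_2^2+\tau^2Q(g)\le Q(b)-\tau\|g\|_2^2.$$
Together with (4.4), this gives a constant $K=K(C_0,c_0,\eta)$ such that
$$X^2\le KR^2\big(\|\sigma\|_1+Q(u)+4\epsilon X+\|f\|_2^2\big).$$
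Now use (4.3) and $4\epsilon X\le X^2/(2KR^2)+8K\epsilon^2R^2$ to get
$$\|z_{N+1}\|^2+\frac{X^2}{2KR^2}\le8K\epsilon^2R^2+\|z_l\|^2+4R\|f\|_1+\|f\|_2^2.$$
The norms of $f$ on $[l,\infty)$ are finite by Lemma 3.3. So the right side is at most $9K\epsilon^2R^2$ once $R$ exceeds a bound independent of $N$. Then $\|z_{N+1}\|\lesssim\epsilon R$ and $\|u\|_4\lesssim\sqrt\epsilon R$. By (3.1) and Lemma 3.3(a),
$$\|w_{N+1}\|\le K'\sqrt\epsilon\,R+\|f\|_\infty,\qquad K'=K'(C_0,c_0,\eta).$$
Choose $\epsilon$ with $K'\sqrt\epsilon\le1/2$, then $l$, and then a large $R\ge\max\{\|w_l\|,2\|f\|_\infty\}$. Induction on $N$ gives $\|w_n\|\le R$ for all $n\ge l$. The bound on $\|u\|_4$ is uniform in $N$, which proves (a).

(b) This follows from (a), (P1) and Lemma 3.3(a), (d).

(c) Let $b_n=\|u_n\|$ for all $n$. By (4.3), (P3) and Lemma 3.3(c), for all $N\ge l\ge n_0$,
$$\|z_{N+1}\|^2\le\|z_l\|^2+C\|b1_{[l,\infty)}\|_4^2+2C_0(Pb)_{l-1}(Pb)_l.$$
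The last two terms vanish as $l\to\infty$. Hence $\limsup\|z_n\|\le\liminf\|z_n\|$, and (b) completes the proof. ∎

The next three lemmas lead to necessity. By an *orbit* we mean sequences $\{w_n\},\{u_n\}$ that satisfy the recursion (2.5), with $u_0=0$ and $\|w_n+u_n\|\le\|w_n\|$ for all $n$.

**Lemma 4.8.** *An orbit with $w_n\ne0$ and $w_n/\|w_n\|\rightharpoonup0$ is generated by Algorithm 4.4 for a family of linear nonexpansive mappings that satisfies Assumption 4.1, with $\beta_n^n=1$ and $F=\{0\}$.*

*Proof.* Put $S_nx:=\langle x,w_n\rangle(w_n+u_n)/\|w_n\|^2$, so that $T_n=S_n$ is nonexpansive and $T_nw_n-w_n=u_n$. Suppose that $n_j\to\infty$, $\xi_j\rightharpoonup\xi$ and $S_{n_j}\xi_j-\xi_j\to0$. Since
$$\|S_{n_j}\xi_j\|\le|\langle\xi_j,w_{n_j}\rangle|/\|w_{n_j}\|\le\|\xi_j\|,$$
the component of $\xi_j$ orthogonal to $w_{n_j}$ tends to 0. Hence $\xi=0$. Constant sequences $\xi_j$ show that $F=\{0\}$. ∎

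We write $a^N$ for a sequence $a$ truncated to $n\le N$.

**Lemma 4.9.** *Assume (3.2). There is $\varepsilon_0\in(0,1)$, with $\varepsilon_0\sup\lambda_n\le1/4$, such that the following holds. Let $\varphi_0=0$ and $0\le\varphi_n\le\varepsilon_0$. The orbit in $\mathbb C$ given by $w_0=1$ and $u_n=(e^{i\varphi_n}-1)w_n$ has $w_n\ne0$ and*
$$\log|w_{N+1}|^2=-Q(\varphi^N)+O\big(1+\|\varphi^N\|_4^4\big).$$

*Proof.* We may assume $\varphi=\varphi^N$. Put $Z:=\|\varphi\|_4$ and $q:=\varphi+P\varphi$. Then $\|q\|_4\lesssim Z$ and $\|q\|_\infty\lesssim\varepsilon_0$. Define
$$\omega_n:=\frac{u_n}{z_n},\qquad\xi_n:=1-\frac{w_n}{z_n},\qquad\ell_{jn}:=\sum_{k=j}^{n-1}\log(1+\lambda_k\omega_k).$$
By (3.1), $z_{n+1}=(1+\lambda_n\omega_n)z_n$ and
$$\omega_n=(e^{i\varphi_n}-1)(1-\xi_n),\qquad\xi_n=\sum_{j<n}\gamma_{jn}\lambda_j\omega_je^{-\ell_{jn}}.$$

Suppose that $|\omega_j|\le2\varphi_j$ for $j<n$. If $\varepsilon_0$ is small, then $z_n\ne0$ and
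$$|\ell_{jn}|\le4\sum_{k=j}^{n-1}\lambda_k\varphi_k\le\min\{c_0\Lambda_{jn},\,4e^{c_0\Lambda_{jn}}q_n\}.$$
Hence $|\xi_n|\lesssim q_n$, so $|\xi_n|\le1/2$ and $|\omega_n|\le2\varphi_n$. By induction, these bounds hold for all $n$. With (3.2), they also give
$$\xi_n=\sum_{j<n}\gamma_{jn}\lambda_j\omega_j(1-\ell_{jn})+O(q_n^3).$$

Since $\omega=i\varphi+O(q^2)$, we have $|\operatorname{Re}\ell_{jn}|\lesssim e^{c_0\Lambda_{jn}}(P(q^2))_n$. Put $\psi_n:=\sum_{j<n}\gamma_{jn}\lambda_j\varphi_j$. Taking real and imaginary parts, we obtain in turn
$$|\operatorname{Re}\xi|\lesssim P(q^2)+q^2,\qquad|\operatorname{Im}\omega-\varphi|\lesssim q^3+q|\operatorname{Re}\xi|,$$
$$|\operatorname{Im}\xi-\psi|\lesssim P|\operatorname{Im}\omega-\varphi|+qP(q^2)+q^3.$$
Lemma 3.3(a) and Hölder's inequality give $\|\operatorname{Re}\xi\|_2\lesssim Z^2$ and $\|\operatorname{Im}\xi-\psi\|_{4/3}\lesssim Z^3$.

Finally, $\operatorname{Re}\omega=(\cos\varphi-1)(1-\operatorname{Re}\xi)+\sin\varphi\operatorname{Im}\xi$ and $|\omega|^2=2(1-\cos\varphi)|1-\xi|^2$. Therefore
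$$\lambda_n^{-1}\log|1+\lambda_n\omega_n|^2=-(1-\lambda_n)\varphi_n^2+2\varphi_n\psi_n+O\big(q_n^4+q_n^2|\operatorname{Re}\xi_n|+q_n|\operatorname{Im}\xi_n-\psi_n|\big).$$
Multiplying by $\lambda_n$ and summing gives $\log|z_{N+1}|^2=-Q(\varphi)+O(Z^4)$. The assertion follows because $|\xi_{N+1}|\le1/2$. ∎

**Lemma 4.10.** *Assume (3.2).*

(a) *If (P2) fails, there is an orbit as in Lemma 4.8 with $z_{n+1}-w_n\not\to0$.*

(b) *If (P3) fails, there is an orbit as in Lemma 4.8 with $\|w_n\|\to\infty$. There is also a $C^\infty$ quasi-nonexpansive mapping $S:\mathbb R^2\to\mathbb R^2$ for which Algorithm 4.4, with $S_k\equiv S$, generates a sequence with $\|w_n\|\to\infty$.*

*Proof.* (a) For every $\epsilon\in(0,1/4)$ there are finitely supported $a$, starting arbitrarily late, with $0\le a\le1$, $\|a\|_1\le1$ and $(Ga,a)\ge1-\epsilon^2$. Delete the indices at which $(Ga)_n<1-\epsilon$. By Markov's inequality, this lowers $\|a\|_1$ by at most $\epsilon$. The resulting sequence satisfies
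$$\|a\|_1\ge1-2\epsilon,\qquad\sum_j(1-\gamma_{jn})\lambda_ja_j\le\epsilon\quad\text{whenever }a_n>0.\tag{4.7}$$

Let $\zeta_k:=(1+1/k)e_k$, where $\{e_k\}$ is orthonormal in $\ell^2$. Start at $w_0=\zeta_1$, and suppose that $z_n$ has reached $\zeta_k$. Choose $a$ as in (4.7), with a small $\epsilon=\epsilon_k\le1/(8k)$. Let its support start so late that, from then on, the earlier residuals contribute at most $\epsilon_k$ to $\|z_n-w_n\|$. Up to the end of this support, put
$$u_n:=a_n(\zeta_{k+1}-\zeta_k)/\|a\|_1.$$
Where $a_n>0$, (4.7) gives $\|w_n-\zeta_k\|\le4\epsilon_k$, and therefore
$$\|w_n+u_n\|^2-\|w_n\|^2\le\frac{a_n}{\|a\|_1}\big(\|\zeta_{k+1}\|^2-\|\zeta_k\|^2+O(\epsilon_k)\big).$$
This is negative for small $\epsilon_k$, so the construction defines an orbit.

At the last index $n$ of the support, $z_{n+1}=\zeta_{k+1}$ and $\|z_{n+1}-w_n\|\ge\sqrt2-1/2$. From the start of this support to the start of the next, $w_n$ is within $\epsilon_k$ of the segment $[\zeta_k,\zeta_{k+1}]$. Thus $\inf\|w_n\|>0$ and $w_n\rightharpoonup0$.

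(b) Since (P3) fails for every $C$ and $n_0$, there are disjoint finite sets $J_1,J_2,\dots$ of positive integers such that the maximum of $-Q$, over sequences supported in $J_k$ with $\|\cdot\|_4=2^{-k}$, is at least 1. Let $a^k\ge0$ be a maximizer. Lagrange's rule gives $Ga^k-a^k=\kappa_k(a^k)^3$ on $J_k$, and pairing with $a^k$ shows that $\kappa_k>0$. Hence $a:=\sum_ka^k$ satisfies
$$\|a\|_4\le1,\qquad0\le a\le Ga\lesssim1,\qquad\sum_n\lambda_na_n(Ga-a)_n=\infty.$$
By Lemma 3.3(c),
$$-Q(a^N)=\sum_{n\le N}\lambda_na_n(Ga-a)_n-O(1)\to\infty.$$

For $n\ge1$, take $\varphi_n:=\varepsilon(a_n+a_n')$, where $a_n'\in(0,2^{-n})$ and $\varepsilon>0$ is so small that $\varphi_n\le\varepsilon_0$ for every such choice. Then $\|\varphi\|_4<\infty$. Also $D_N:=-Q(\varphi^N)\to\infty$, because $\gamma\ge0$ and $\sum\lambda_n(2a_na_n'+a_n'^2)<\infty$.

For $s\in[0,1]$, let $w_n(s)$ be the orbit of Lemma 4.9 with angles $s\varphi_n$. Then $|w_{N+1}(s)|^2$ lies between two fixed positive multiples of $e^{s^2D_N}$. These functions form an orbit in the real Hilbert space $L^2([0,1];\mathbb C)$, and $\|w_n\|\to\infty$. The functions $w_n/\|w_n\|$ concentrate at $s=1$, so they tend weakly to 0. This proves the first assertion.

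For the second, take $s=1$. As $h_{nn}w_n\ne0$, the point $w_{n+1}$ depends injectively on $\varphi_n$. We can therefore choose the $a_n'$ successively so that $w_1,w_2,\dots$ are distinct. They have no accumulation point. The numbers $\tau_n:=1+u_n/w_n$ lie in the convex set
$$\Omega:=\{\tau\in\mathbb C:|\tau|\le1,\ \operatorname{Im}\tau>0\}.$$
Choose smooth functions $0\le\chi_n\le1$ with disjoint, locally finite supports and $\chi_n(w_n)=1$. Put $Sw:=\tau(w)w$, where $\tau:=i+\sum_{n\geq1}\chi_n(\tau_n-i)$. Since $\tau$ takes values in $\Omega$, we have $F(S)=\{0\}$ and $|Sw|\le|w|$. Moreover, $Sw_n=w_n+u_n$ for $n\geq1$. ∎

We can now prove the criterion.

**Theorem 4.11.** *Let the coefficients in (2.5) satisfy $\lambda_j<\infty$ for all $j$ and the fading condition (3.2). The following are equivalent.*

(a) *Assumption 4.2 holds.*

(b) *For every real Hilbert space, all mappings and weights satisfying Assumption 4.1, and all starting data, the sequence $\{w_n\}$ of Algorithm 4.4 converges weakly to a point of $F$, and $z_{n+1}-w_n\to0$.*

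(c) *Statement (b) holds whenever the $S_k$ are linear and nonexpansive.*

*Under (a), we also have $\sum\lambda_n\|T_nw_n-w_n\|^4<\infty$. If (P1) or (P3) fails, then weak convergence to a point of $F$ itself fails in (c), and it also fails for a single smooth quasi-nonexpansive mapping in dimension at most two.*

*Proof.* Assume (a). By Lemmas 3.1 and 4.7, it suffices to show that $w_{n_j}\rightharpoonup\xi$ implies $\xi\in F$. By (P1), choose $N_j\ge n_j$ with $1\le\Lambda_{n_jN_j}\le1+\sup\lambda_n$. Lemma 4.7(a) and Hölder's inequality give
$$\sum_{n=n_j}^{N_j}\lambda_n\|u_n\|\to0.$$
Hence there are $m_j\in[n_j,N_j]$ with $u_{m_j}\to0$ and $z_{m_j}-z_{n_j}\to0$. By Lemma 4.7(b), $w_{m_j}\rightharpoonup\xi$. Assumption 4.1 gives $\xi\in F$. Thus (b) holds, and (b) clearly implies (c).

If (P1) fails, take $H=\mathbb R$, $w_0=1$, $u_0=0$ and $S_k=(1-\varepsilon)I$, where $0<\varepsilon<1$ and $\varepsilon\sum\lambda_n\le1/2$. By (3.1) and induction, $w_n\in[1/2,1]$, whereas $F=\{0\}$. If (P2) or (P3) fails, apply Lemmas 4.8 and 4.10. ∎

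For one inertial term, (3.2) need not be assumed.

**Theorem 4.12.** *Let $\theta_n\ge0$ and $\alpha_n>0$ be any sequences satisfying (2.2), and let $\lambda_n,\gamma_{mn}$ be given by (3.3). The following are equivalent.*

(a) *Assumption 4.2 holds.*

(b) *For every real Hilbert space, all mappings and weights satisfying Assumption 4.1, and all $x_0,x_1$, the sequence $\{x_n\}$ in (2.1) converges weakly to a point of $F$, and $t_n\|x_n-x_{n-1}\|\to0$.*

(c) *Statement (b) holds whenever the $S_k$ are linear and nonexpansive.*

*If (P3) fails, then $\|x_n\|\to\infty$ occurs for a family as in (c), and also for a single smooth quasi-nonexpansive mapping of the plane.*

*Proof.* Suppose first that $L_*<\infty$, so that Theorem 4.11 applies by Lemma 3.4. Under (a), Lemma 4.7(b) gives $x_{n+1}-w_n=\alpha_nu_n\to0$, since $\alpha_n\le\lambda_n$. By (3.3),
$$t_{n+1}(x_{n+1}-x_n)=\lambda_nu_n+(z_n-w_{n-1})-(x_n-w_{n-1})\to0.$$
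So (a) implies (b), and hence (c). Conversely, if $t_n(x_n-x_{n-1})\to0$, then $w_n-x_n\to0$ because $\theta_n\le t_n$, and so $z_{n+1}-w_n\to0$. Thus (c) implies (a). The orbits of Lemma 4.10(b) satisfy $\|\alpha_nu_n\|\le\|w_n\|/4$, which gives the last assertion.

Now suppose that $L_*=\infty$. We show that (a), (b) and (c) all fail. Since $\gamma_{mn}\to0$ for fixed $m$, there are arbitrarily late intervals $J$, with arbitrarily large $\lambda$-sum $\Lambda$, such that $\gamma\ge1/2$ on $J\times J$. For these, $Q(1_J)\le\Lambda-\Lambda^2/2$ and $\|1_J\|_4^2=\sqrt\Lambda$. So (P3) fails.

Choose such intervals $J_1,J_2,\dots$ with $\Lambda\ge4$, so far apart that $\gamma_{mn}<1/2$ whenever $m,n$ lie in different intervals. Choose $\alpha_n'\in(0,\alpha_n]$ so that $\lambda_n':=\alpha_n't_{n+1}$ has sum 4 on each $J_k$ and is summable outside their union. The kernel $\gamma$ is unchanged, and $L_*$ is now finite. Condition (P3) still fails, because the indicator of $k$ intervals has $Q\le-4k$ and $\|\cdot\|_4^2=2\sqrt k$.

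Take the orbits of Lemma 4.10(b) for $\{\alpha_n'\}$, and multiply $u_n$ by $\alpha_n'/\alpha_n\in(0,1]$. The same $x_n$ and $w_n$ now arise from $\{\alpha_n\}$. The properties $\|w_n+u_n\|\le\|w_n\|$ and $\tau_n\in\Omega$ are preserved. So both constructions of mappings still apply, and $\|x_n\|\to\infty$. ∎

The next propositions show how to check Assumption 4.2. The first, together with Remark 4.3(a), shows that Theorem 4.12 contains the theorem of Izuchukwu et al. (2023).

**Proposition 4.13.** *Let $\theta_n\in[0,1)$ and $\alpha_n\in(0,1)$ satisfy (2.2), (2.3) and $\limsup\alpha_n<1$. Then (P2) and (P3) hold. If $\liminf\alpha_n>0$, then (P1) holds too.*

*Proof.* Let $a\in\mathcal C_l$ with $l$ large. Put $v_l:=0$ and $v_{n+1}:=\theta_nv_n+\alpha_na_n$. By (3.3), $\sum_{j<n}\gamma_{jn}\lambda_ja_j=\theta_n(t_{n+1}-1)v_n$. With $U:=\sum\lambda_n(1-\alpha_n)a_n^2$, it follows that
$$Q(a)=U-\sum_nt_{n+1}(t_{n+1}-1)(v_{n+1}^2-\theta_n^2v_n^2)=U-V,\qquad V:=\sum_n\theta_n(1+\theta_n)t_{n+1}v_n^2.$$
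Here we summed by parts, using $t_nv_n\to0$.

Next, $(v_{n+1}-\theta_nv_n)^2\ge(1-\theta_n)(v_{n+1}^2-\theta_nv_n^2)$. Hence, by (2.3),
$$U\ge\sum_n\big(\delta_{n-1}-\theta_nt_{n+1}(\delta_n-\delta_{n-1})\big)v_n^2\ge\frac V{1-\epsilon}.$$
Thus $Q(a)\ge\epsilon U\ge\eta\|a\|_2^2$ for some $\eta>0$, which gives (P2) and (P3). Finally, $\lambda_n\ge\alpha_n$. ∎

The hypotheses of Maulén et al. (2024) also imply Assumption 4.2. Condition (P1) is clear. Their Theorem 4 gives boundedness for quasi-nonexpansive families, so (P3) holds by Theorem 4.12. They have $\theta_n\uparrow\theta<1$, and (2.4) gives $\liminf\delta_n>\theta$, that is, $\limsup\lambda_n<1$. So (P2) holds by Remark 4.3(b).

**Proposition 4.14.** *In the setting of Theorem 4.12, put*
$$\pi_n:=\alpha_n(2t_{n+1}^2-3t_{n+1}+2).$$

(a) *If $\limsup\alpha_n<1$, $\limsup\pi_n\le1$ and $\sum\lambda_n[\pi_n-1]_+^2<\infty$, then (P2) and (P3) hold.*

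(b) *Suppose that $\liminf\theta_n>0$, that $\{\pi_n\}$ is bounded, and that $\pi_n\ge1+\epsilon_n$ for large $n$, where $\epsilon_n\ge0$ is nonincreasing and $\sum\lambda_n\epsilon_n^2=\infty$. Then (P3) fails.*

*Proof.* For $a\in\mathcal C_1$, put $y_n:=(t_{n+1}-1)\lambda_na_n$. For $0\le m<n$, put
$$k_{mn}:=(1-\rho_{m+1})\rho_{m+2}\cdots\rho_n(1-\rho_{n+1}),$$
with the first factor replaced by 1 when $m=0$. Then $k_{mn}y_my_n=\gamma_{mn}\lambda_m\lambda_na_ma_n$. Telescoping gives, for fixed $n\geq1$ and $j\geq0$,
$$\sum_{m<n}k_{mn}=\sum_{m>n}k_{nm}=\frac1{t_{n+1}},\qquad\sum_{m\le j<m'}k_{mm'}=1.$$
Consequently,
$$Q(a)=\sum_n\lambda_n(1-\pi_n)a_n^2+E,\qquad0\le E:=\sum_{m<n}k_{mn}(y_m-y_n)^2\le\Big(\sum_j|y_{j+1}-y_j|\Big)^2,\tag{4.8}$$
where the last bound is Minkowski's inequality.

(a) Condition (P3) follows from (4.8) and the Cauchy–Schwarz inequality. Since $\pi_n=\lambda_n+2(\lambda_n-\alpha_n)^2/\alpha_n$, the hypotheses force $\limsup\lambda_n<1$. Also $\lambda_n\le2\pi_n/t_{n+1}\le3/t_{n+1}$ for large $n$. Hence $\gamma_{mn}\le e^{-\Lambda_{mn}/3}$ for large $m\ne n$. The sum in Remark 4.3(b) is therefore at most $\max\{\lambda_n,-6\log(1-\delta)\}$. Taking $\delta$ small gives (P2).

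(b) The factors $(t_{n+1}-1)\lambda_n$ are eventually bounded above and away from 0. Take $y_n=\sqrt{\epsilon_n}$ on $[l,N]$, with $l$ large, and $y_n=0$ elsewhere. Put $\Sigma_N:=\sum_{n=l}^N\lambda_n\epsilon_n^2$. By (4.8), there are $c_1,c_2>0$ with
$$Q(a)\le-c_1\Sigma_N+4\epsilon_l,\qquad\|a\|_4^2\le c_2\sqrt{\Sigma_N}.$$
As $\Sigma_N\to\infty$, (P3) fails. ∎

**Proposition 4.15.** *In (2.6), let $\theta_{n,i}=\vartheta_i\ge0$, where only finitely many $\vartheta_i$ are nonzero and $0<\sum\vartheta_i<1$. Let $\alpha_n\in(0,1]$, and put*
$$t:=\frac1{1-\sum_i\vartheta_i},\qquad\alpha^*:=\frac1{2t^2\sum_ii\vartheta_i-t+2}.$$
*Then (3.2) holds. Assumption 4.2 holds if*
$$\sum_n\alpha_n=\infty\quad\text{and}\quad\sum_n[\alpha_n-\alpha^*]_+^2<\infty.$$
*For nonincreasing $\{\alpha_n\}$, these two conditions are also necessary for Assumption 4.2.*

*Proof.* Write $(1-\sum\vartheta_i\zeta^i)^{-1}=\sum p_k\zeta^k$. The $p_k\ge0$ decay geometrically, with $\sum p_k=t$ and $\sum kp_k=t^2\sum i\vartheta_i$. For $j<n$, the coefficient of $u_j$ in $w_n$ is $\alpha_j(p_0+\dots+p_{n-j})$. Hence
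$$\lambda_j=t\alpha_j,\qquad\gamma_{j,j+d}=\gamma_d:=\frac1t\sum_{k>d}p_k\quad(d\ge1).$$
This gives (3.2), $\sup_{d\geq1}\gamma_d<1$ and $1+2\sum_{d\geq1}\gamma_d=1/(t\alpha^*)$. In particular, $t\alpha^*<1$. Put $y_n:=\lambda_na_n$, extended by 0 to $\mathbb Z$. Then
$$Q(a)=\sum_n\lambda_n\Big(1-\frac{\alpha_n}{\alpha^*}\Big)a_n^2+\sum_{m<n}\gamma_{n-m}(y_m-y_n)^2.$$
Sufficiency follows from the Cauchy–Schwarz inequality and Remark 4.3(b).

Conversely, (P1) is equivalent to $\sum\alpha_n=\infty$. The last sum above is at most $(\sum_dd\gamma_d)(\sum_j|y_{j+1}-y_j|)^2$. So if $\{\alpha_n\}$ is nonincreasing and the second series diverges, the proof of Proposition 4.14(b) applies with $\epsilon_n=\alpha_n/\alpha^*-1$. ∎

Under (3.2) and Assumptions 4.1 and 4.2, the multi-step iterates $x_n$ have the same weak limit as $w_n$, because $\|x_{n+1}-w_n\|\le\lambda_n\|u_n\|\to0$.

## 5 Applications

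For a maximal monotone operator $A$ and $r>0$, let $J_{rA}:=(I+rA)^{-1}$ and $R_{rA}:=2J_{rA}-I$. We use three standard facts (Bauschke and Combettes 2011). The mapping $R_{rA}$ is nonexpansive, with fixed point set $A^{-1}(0)$. The graph of $A$ is sequentially weak–strong closed. For a second maximal monotone operator $B$, we have $(A+B)^{-1}(0)=J_{rB}(F(R_{rA}R_{rB}))$.

In both statements below, $w_n=x_n+\theta_n(x_n-x_{n-1})$ with $\theta_n\geq0$, and $\alpha_n>0$.

**Corollary 5.1.** *Let $A^{-1}(0)\ne\emptyset$ and $\inf r_n>0$. Under (2.2) and Assumption 4.2, the sequence*
$$x_{n+1}=(1-2\alpha_n)w_n+2\alpha_nJ_{r_nA}w_n$$
*converges weakly to a zero of $A$. In particular, this holds for $x_{n+1}=J_{r_nA}w_n$ whenever $\sum[\theta_n-1/3]_+^2<\infty$.*

*Proof.* Take $S_n=R_{r_nA}$ and $\beta_n^n=1$. Assumption 4.1 follows from $(x-J_{r_nA}x)/r_n\in A(J_{r_nA}x)$ and the closedness of the graph. So Theorem 4.12 applies.

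In the special case, $\alpha_n=1/2$ and $\{t_n\}$ is bounded. The identity
$$t_n-\tfrac32=\tfrac13\big(t_{n+1}-\tfrac32\big)+\big(\theta_n-\tfrac13\big)t_{n+1}$$
shows that $\sum[t_n-3/2]_+^2<\infty$. As $\pi_n-1=t_{n+1}(t_{n+1}-3/2)$, Proposition 4.14(a) applies. Condition (P1) is clear. ∎

**Theorem 5.2.** *Let $(A+B)^{-1}(0)\ne\emptyset$ and $r>0$. Under (2.2) and Assumption 4.2, the inertial Douglas–Rachford sequence*
$$x_{n+1}=(1-\alpha_n)w_n+\alpha_nR_{rA}R_{rB}w_n$$
*converges weakly to a point $y$ with $J_{rB}y\in(A+B)^{-1}(0)$.*

*Proof.* Apply Theorem 4.12 with $S_k\equiv R_{rA}R_{rB}$. ∎

## 6 Examples

All three examples concern method (2.1).

**Example 6.1** (Arbitrary inertia). For any $\theta_n\ge0$ satisfying (2.2), the choice $\alpha_n=1/(2t_{n+1}^2)$ satisfies Assumption 4.2. Indeed, $\alpha_n\le1/2$ and $\pi_n\le1$. Also $\sum\lambda_n=\sum1/(2t_{n+1})=\infty$, because every tail product of the numbers $\rho_n=1-1/t_n$ is zero.

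**Example 6.2** (Constant inertia). Let $\theta_n=\theta\in(0,1)$ and
$$\alpha_n=\frac{(1-\theta)^2}{1-\theta+2\theta^2}\,(1+n^{-s}),\qquad s>0.$$
Both (2.3) and (2.4) fail. Here $\pi_n=1+n^{-s}$. By Proposition 4.14, Assumption 4.2 holds exactly when $s>1/2$.

**Example 6.3** (Nesterov inertia). Let $\theta_n=1-\hat\theta/n$ and $\alpha_n=\kappa/n^2$ for large $n$, where $\hat\theta>1$ and $\kappa>0$. Then $t_{n+1}=n/(\hat\theta-1)$ for large $n$, so (P1) holds, and $\pi_n$ tends to $2\kappa/(\hat\theta-1)^2$ from below. Hence Assumption 4.2 holds exactly when
$$2\kappa\le(\hat\theta-1)^2.$$
Condition (2.3) requires $\hat\theta>2$ and $2\kappa<\hat\theta(\hat\theta-2)$. This is also the range in Attouch and Peypouquet (2019, Theorem 3.6). The strict form of our bound corresponds to the condition obtained for a continuous-time model by Attouch and László (2021).

**Remark 6.4.** In Example 6.2 with $s<1/2$, and in Example 6.3 with $2\kappa>(\hat\theta-1)^2$, divergence already occurs for one linear isometry, and hence within the class of Izuchukwu et al. (2023).

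To see this, note that (3.2) holds because $\lambda_n\le2\pi_n/t_{n+1}$ and $\{\pi_n\}$ is bounded. The sequence $(t_{n+1}-1)\lambda_n$ has bounded variation, so (4.8) gives $-Q(1_{[1,N]})/\sqrt{\Lambda_{1N}}\to\infty$. By Lemma 4.9, the rotation through the angle $\Lambda_{1N}^{-1/4}$ produces a value $|w_{N+1}|$ that tends to infinity with $N$. Let $S$ be the direct sum of these rotations. By the uniform boundedness principle, some starting point $x_0=x_1$ has an unbounded orbit.

## 7 Final remarks

Conditions (P1)–(P3) characterize weak convergence with vanishing momentum over the families of Assumption 4.1. This holds for all methods (2.5) with exponentially fading memory, and for all one-step inertial methods satisfying (2.2).

Three limits should be noted. First, (P2) is shown to be necessary for vanishing momentum, not for weak convergence alone. Second, for a single nonexpansive mapping, or for nonexpansive families with the weights of Izuchukwu et al. (2023), we have proved that the criterion is sufficient, but not that it is necessary in general; Remark 6.4 gives sharpness in two cases. Third, negative coefficients, and multi-step methods whose memory fades more slowly than exponentially, are not covered.
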